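# Accelerated stochastic gradient descent with a step size rule that is optimal at every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated variance-reduced methods for strongly convex composite finite sums are usually analyzed in expectation. Markov's inequality then gives accuracy $\varepsilon$ with probability $1-\delta$ at a cost linear in $\log(1/\delta)$. We show that the correct dependence is a cube root, and that an automatic step size rule attains it. For $n$ components, condition number $\kappa\ge n$ and small relative accuracy $\varepsilon$, our method uses

$$O\Big(\min\Big\{n\sqrt\kappa\log\tfrac1\varepsilon,\ \ \sqrt{n\kappa}\log\tfrac1\varepsilon+\big(n^2\kappa\log^2\tfrac1\varepsilon\,\log\tfrac1\delta\big)^{1/3}\Big\}\Big)$$

component evaluations with probability $1-\delta$. It is given neither $\delta$ nor the Lipschitz constant, and it certifies the accuracy of its output. We prove a matching lower bound for all randomized algorithms. One method therefore attains the optimal randomized complexity, the optimal deterministic complexity, and the optimal trade-off between them. We also determine the complexity at every confidence level when $\kappa<n$.

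*Keywords:* Empirical risk minimization; Variance reduction; Acceleration; Step size selection; High-probability bounds; Oracle complexity

## 1. Introduction

Sparse regression, logistic classification and many image reconstruction tasks require minimizing an average of $n$ smooth convex losses plus a convex regularizer. When the objective is strongly convex with condition number $\kappa$, stochastic methods with variance reduction converge linearly. To compare them, let $\Delta$ bound the initial error, let $\varepsilon$ be the target error, and let $\delta$ be the allowed failure probability. We write

$$\Lambda=\log(\Delta/\varepsilon),\qquad \Gamma=\log(1/\delta).$$

Xiao and Zhang [2] showed that Prox-SVRG reaches expected error $\varepsilon$ with $O((n+\kappa)\Lambda)$ component gradients. Nitanda [3] added momentum and mini-batches, obtaining Acc-Prox-SVRG. Shalev-Shwartz and Zhang [4] and Lin et al. [5] reduced the complexity to $O((n+\sqrt{n\kappa})\Lambda)$ up to logarithmic factors, which Allen-Zhu [6] removed with Katyusha. Woodworth and Srebro [7] proved that, in the ill-conditioned case, the order $\sqrt{n\kappa}\Lambda$ is optimal for randomized methods, whereas deterministic methods need $n\sqrt\kappa\Lambda$. For $n\gg\kappa$, Hannah et al. [8] saved a factor $\log(n/\kappa)$.

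These methods take their step size from the Lipschitz constant. Tan et al. [9] computed the step size of SVRG by the Barzilai-Borwein (BB) formula instead. Yang et al. [1] brought this idea to Acc-Prox-SVRG. Their main theorem, which is our starting point, states linear convergence in expectation for the resulting method, Acc-Prox-SVRG-BB. Recently, Jin et al. [10] analyzed a stabilized BB step under a cap that still depends on smoothness. Liu et al. [11] and Rodomanov et al. [12] obtained accelerated rates on bounded domains with AdaGrad-type steps.

A bound on the mean gives limited information about a single run. To our knowledge, the best published guarantee at confidence $1-\delta$ for $\kappa\ge n$ comes from applying Markov's inequality to Katyusha, or from using the deterministic accelerated method [13]:

$$O\big(\min\{\sqrt{n\kappa}\,(\Lambda+\Gamma),\ n\sqrt\kappa\,\Lambda\}\big).\tag{1}$$

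More is known in other settings. Gratton et al. [14] obtained exponential tails for randomized direct search with a step that grows after a success and shrinks after a failure. Cartis and Scheinberg [15] studied such rules for line search. Kunsch and Rudolf [16] determined the optimal dependence on $\delta$ for numerical integration. We answer the corresponding question for finite sums.

This paper makes three contributions.

(i) We propose Acc-MISO-AR, an accelerated mini-batch proximal method with an accept–reject (AR) step size rule in place of the BB formula. It does not use the Lipschitz constant, and it maintains an upper bound on its error that is valid in every run.

(ii) We bound the whole distribution of its cost. The term $\sqrt{n\kappa}\,\Gamma$ in (1) is replaced by $(n^2\kappa\Lambda^2\Gamma)^{1/3}$, which improves (1) by a factor of up to $\sqrt n$.

(iii) We prove a matching lower bound for arbitrary randomized algorithms. Together with a high-probability analysis of Prox-SVRG, this determines the complexity for all $n$, $\kappa$ and $\delta$ at high accuracy.

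Section 2 states the problem and Section 3 describes the method. Section 4 gives the convergence analysis, Section 5 treats optimality, and Section 6 concludes.

## 2. Problem formulation and background

The problem is

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).$$

**Assumption 1.** Every $f_i$ is convex and differentiable on $\mathbb R^d$, with an $L$-Lipschitz gradient.

**Assumption 2.** The function $P-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

**Assumption 3.** The function $R$ is proper, closed and convex. Its values and its proximal mapping $\operatorname{prox}_{\eta R}(v)=\arg\min_w\{\eta R(w)+\frac12\|w-v\|^2\}$ are available.

Norms are Euclidean. We assume $\kappa=L/\mu\ge1$, and denote the minimizer by $w_*$ and the minimum by $P_*$. An *oracle call* returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen pair $(i,w)$.

We are given $w_0\in\operatorname{dom}R$ and $\Delta\ge P(w_0)-P_*$. Throughout, $0<\varepsilon\le\Delta/3$ and $0<\delta\le1/2$, so that $\Lambda\ge1$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

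## 3. Algorithm

We describe the lower models first, then a single epoch, and then the step size rule.

### 3.1. Lower models

Put $F_i=f_i/n$. A *model* is a list $\ell=(\ell_1,\dots,\ell_n)$ of affine functions with $\ell_i\le F_i$. We also write $\ell$ for their sum. For a center $v$ and a step size $\eta>0$, define

$$D(\ell)=\min_w\Big\{\ell(w)+R(w)+\frac{\|w-v\|^2}{2\eta}\Big\},\qquad y(\ell)=\operatorname{prox}_{\eta R}(v-\eta\nabla\ell).$$

The minimum is attained at $y(\ell)$, so by strong convexity

$$\ell(w)+R(w)+\frac{\|w-v\|^2}{2\eta}\ge D(\ell)+\frac{\|w-y(\ell)\|^2}{2\eta}.\tag{2}$$

Let $y=y(\ell)$ and $s=(v-y)/\eta$. Since $s\in\nabla\ell+\partial R(y)$,

$$a(w):=\ell(y)+R(y)+\langle s,w-y\rangle\le\ell(w)+R(w)\le P(w).\tag{3}$$

For any affine $a\le P$ and any $x\in\operatorname{dom}R$, strong convexity of $P$ at the midpoint of $w$ and $x$ gives

$$P(w)\ge a(w)+a(x)-P(x)+\frac\mu4\|w-x\|^2.\tag{4}$$

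### 3.2. A mini-batch epoch

An epoch repeatedly replaces some of the $\ell_i$ by tangents at the current point. This is the update of MISO and Finito [17,18], in the proximal form of [5]. We begin with a deterministic sweep and add two tests. The sweep and the first test ensure that no single component carries much of the model error, which is the source of the concentration.

**Algorithm 1** Epoch.

> **Input:** $x,\ell,v,\eta$ with $W:=P(x)-D(\ell)>0$; mini-batch size $b\in\{1,\dots,n\}$.
>
> Set $K=\lceil n/b\rceil$, $\ell^0=\ell$ and $y_0=y(\ell)$. Partition $\{1,\dots,n\}$ into sets $I_0,\dots,I_{K-1}$ of size at most $b$.
>
> **For** $k=0,\dots,17K-1$:
>
> 1. If $k\ge K$, draw a uniformly random subset $I_k$ of size $b$.
> 2. Obtain $\ell^{k+1}$ from $\ell^k$ by replacing $\ell_i^k$, for $i\in I_k$, with the tangent of $F_i$ at $y_k$. Set $y_{k+1}=y(\ell^{k+1})$.
> 3. If $D(\ell^{k+1})-D(\ell)+\frac1{4\eta}\|y_{k+1}-y_0\|^2\ge\frac W2$, return a **refinement** with the model $\frac12(\ell+\ell^{k+1})$.
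>
> Set $\bar y=\frac1{16K}\sum_{k=K}^{17K-1}y_k$.
>
> If $P(\bar y)+\frac1{2\eta}\|\bar y-v\|^2\le P(x)-\frac W4$, return a **descent** with the point $\bar y$. Otherwise return a **rejection**.

With $P(x)$ stored, an epoch makes at most $34n$ oracle calls.

### 3.3. Acceleration with the accept–reject step size

The outer loop is an accelerated inexact proximal point scheme in the spirit of [4,5,19]. It averages quadratic minorants, as in Drusvyatskiy et al. [20]. It avoids a logarithmic overhead per subproblem, which Carmon et al. [21] achieved in expectation by a different technique.

The state consists of a point $x$, a model $\ell$, a quadratic $\psi(w)=\psi_*+\frac\mu4\|w-z\|^2$, and a number $\theta$ in the grid $\mathcal G=\{\frac14,\frac18,\frac1{16},\dots\}$. It determines the step size and the center,

$$\eta=4\theta^2/\mu,\qquad v=x+\theta(1-\theta)(z-x),$$

and, with $a$ and $s$ from (3), the quantities

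$$G=P(x)-\psi_*,\qquad W=P(x)-D(\ell),\qquad e=P(x)-a(x),\qquad r=\frac\eta2\|s\|^2.$$

**Algorithm 2** Acc-MISO-AR.

> **Input:** $w_0,\mu,\Delta,b$.
>
> Set $x=z=w_0$, $\psi_*=P(w_0)-2\Delta$ and $\theta=\frac14$. Let $\ell_i$ be the tangent of $F_i$ at $w_0$.
>
> **Repeat** the following stage.
>
> If $W\le\frac12\theta G+\frac14(e+r)$, take a **momentum step**:
> $$\psi\leftarrow(1-\theta)\psi+\theta\Big(a-e+\frac\mu4\|\cdot-x\|^2\Big),\qquad\theta\leftarrow\min\{2\theta,\tfrac14\}.$$
> Otherwise run Algorithm 1, and act on its outcome:
>
> - after a refinement, replace $\ell$ by the returned model;
> - after a descent, set $x\leftarrow\bar y$ and $\theta\leftarrow\min\{2\theta,\frac14\}$;
> - after a rejection, set $\theta\leftarrow\theta/2$.

Parts of the state that are not mentioned stay unchanged. In particular, only a refinement changes $\ell$. We call momentum steps and descents *advances*.

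The method uses none of $L$, $\varepsilon$ and $\delta$. It does use $\mu$, as does the momentum parameter in the analysis of [1]. Unlike Acc-Prox-SVRG-BB, it also uses function values and stores $O(n)$ affine functions. Its arithmetic cost is $O(d)$ per oracle call, plus one proximal mapping and one value of $R$ per mini-batch or momentum step.

## 4. Convergence analysis

Assumptions 1–3 are in force, and all proofs are given in Appendix A. The first lemma shows that the probability of a rejection is exponentially small in $1/\eta$.

**Lemma 1.** *A refinement increases $D$ by at least $W/4$. If $\eta\le n/(2bL)$, Algorithm 1 returns a rejection with probability at most*

$$\exp\Big(-\frac n{4\eta L}\Big).$$

*If $\eta\le1/(16L)$, it never returns a rejection.*

The next two lemmas hold for every outcome of the sampling. Primes denote values after a stage.

**Lemma 2.** *In Algorithm 2, $\psi\le P$ at all times, and hence $P(x)-P_*\le G$. Initially $W\le(1+\kappa/4)(P(w_0)-P_*)$. Moreover:*

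*(a) an advance satisfies $G-G'\ge\theta G/8$ and $W'\le76(G-G')$;*

*(b) a refinement satisfies $G'=G$ and $W'\le3W/4$;*

*(c) a rejection satisfies $G'=G$ and $W'\le4W$.*

It follows that a long run must contain many rejections at small step sizes.

**Lemma 3.** *Fix $\bar\theta\in\mathcal G$. Let $Y_N$ be the sum of $(\bar\theta/\theta)^2$ over the rejections with $\theta\le\bar\theta$ among the first $N$ stages. If $G>\varepsilon$ after $N$ stages, then*

$$N\le C_0\big(\Lambda/\bar\theta+\log\kappa+Y_N\big),$$

*where $C_0\ge1$ is an absolute constant.*

The number $\bar\theta$ appears only in the analysis, so it can be chosen separately for each $\delta$. This gives the main theorem.

**Theorem 1.** *Let $T_\varepsilon$ be the number of oracle calls made by Algorithm 2 until $G\le\varepsilon$, at which time $P(x)-P_*\le\varepsilon$. There is an absolute constant $C$ such that, in every run,*

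$$T_\varepsilon\le Cn\sqrt\kappa\,\Lambda,\tag{5}$$

*and, for every $\delta$, with probability at least $1-\delta$,*

$$T_\varepsilon\le C\Big(n\log\kappa+\big(n+\sqrt{nb\kappa}\big)\Lambda+\big(n^2\kappa\Lambda^2\Gamma\big)^{1/3}\Big).\tag{6}$$

Theorem 1 includes linear convergence in expectation, and in every higher moment. For $p\ge1$, take $\delta=(\varepsilon/\Delta)^p$. Since $P(x)$ never increases, we have $\mathbb E[(P(x)-P_*)^p]\le2\varepsilon^p$ after

$$O\Big(n\log\kappa+\big(n+\sqrt{nb\kappa}+(pn^2\kappa)^{1/3}\big)\Lambda\Big)$$

calls. For $p=1$ the cube root can be dropped, because $(n^2\kappa)^{1/3}\le n+\sqrt{n\kappa}$.

We now compare with Theorem 1 of [1]. For epoch length $m$, its contraction factor is at least $2((1-u)^m+8\kappa u)$ for a certain $u\in(0,1)$, provided its denominator is positive. A factor below one therefore needs $u<1/(16\kappa)$ and $mu>1/2$, hence $m>8\kappa$. That theorem thus supports at best the complexity $O((n+b\kappa)\Lambda)$. The smaller expression in Eq. (25) of [1] does not account for this requirement.

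**Table 1.** Oracle calls for error $\varepsilon$ with probability $1-\delta$. Earlier bounds in expectation are converted by Markov's inequality.

| Algorithm | Order of complexity | Step size needs $L$? |
|---|---|---|
| Accelerated proximal gradient [13] | $n\sqrt\kappa\,\Lambda$ | No (line search) |
| Prox-SVRG [2] | $(n+\kappa)(\Lambda+\Gamma)$ | Yes |
| Acc-Prox-SVRG [3] | $(n+\min\{\kappa,n\sqrt\kappa\})(\Lambda+\Gamma)$ | Yes |
| Acc-Prox-SVRG-BB [1] | at best $(n+\kappa)(\Lambda+\Gamma)$ | Through the epoch length |
| Katyusha [6] | $(n+\sqrt{n\kappa})(\Lambda+\Gamma)$ | Yes |
| Acc-MISO-AR, $b=1$ | $n(\Lambda+\log\kappa)+\mathcal Q$ | No |

In the last row,

$$\mathcal Q=\min\big\{n\sqrt\kappa\,\Lambda,\ \sqrt{n\kappa}\,\Lambda+(n^2\kappa\Lambda^2\Gamma)^{1/3}\big\}.$$

Confidence therefore costs only a constant factor as long as $\Gamma\le\Lambda\sqrt{\kappa/n}$. For example, if $\kappa=n^2$ and $\Gamma=\sqrt n\,\Lambda$, then (1) is of order $n^2\Lambda$, while (6) with $b=1$ is of order $n^{3/2}\Lambda$. Our optimality claims concern $b=1$. For larger batches, the bound of [6] in expectation has a better dependence on $b$.

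If no bound $\Delta$ is available, one can take $\Delta=8W$ at the initial state. There $W=e+r$, and minimizing (4) gives $P(w_0)-P_*\le2e+8r\le8W$. By Lemma 2, this choice overestimates the initial error by a factor of at most $10\kappa$.

## 5. Optimality

Define

$$m(N)=\min\{n,\max\{1,\Gamma/N\}\},$$

and let $N_*>0$ be the solution of

$$N\log\Big(1+\sqrt{\frac n{\kappa\,m(N)}}\Big)=\Lambda.\tag{7}$$

The left side increases continuously and strictly from $0$ to $\infty$, so $N_*$ is well defined. We write $m_*=m(N_*)$ and $\sigma=\sqrt{n/(\kappa m_*)}$.

Since $\log(1+\sigma)\le\sigma$, we have $N_*\ge\Lambda\sqrt{\kappa m_*/n}$. Either $m_*=n$, or $m_*\ge\max\{1,\Gamma/N_*\}$. In both cases

$$nN_*\ge\mathcal Q/2.\tag{8}$$

**Theorem 2.** *Let $\varepsilon\le\Delta/81$. Consider any randomized algorithm that knows $n,L,\mu,\Delta,\varepsilon,\delta$ and $R$, and makes at most $n(1+N_*)/800$ oracle calls. In sufficiently high dimension there is a problem satisfying Assumptions 1–3 and $P(w_0)-P_*\le\Delta$ on which its output has error greater than $\varepsilon$ with probability greater than $\delta$.*

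No span condition or bound on the query points is imposed. The theorem also applies to algorithms with a random running time, by stopping them at the stated budget.

Observe that

$$\log\kappa\le\log\min\{n,\kappa\}+\sqrt{\kappa/n}.\tag{9}$$

Suppose that $\kappa\ge n$ and $\varepsilon\le\Delta/\max\{81,n\}$. Then Theorem 1 with $b=1$ gives $O(\mathcal Q)$, and Theorem 2 with (8) gives $\Omega(\mathcal Q)$. In this range, Acc-MISO-AR is optimal for all $\delta$ simultaneously.

When $\sigma$ is large, the term $n\Lambda$ in (6) can be reduced by a logarithmic factor. In this range a tuned Prox-SVRG suffices. The following lemma is a high-probability counterpart of the observation of Hannah et al. [8].

**Lemma 4.** *Let $m\ge1$ satisfy $\rho:=\sqrt{408m\kappa/n}\le1$, and put $\eta=1/(\rho n\mu)$. From $x_0\in\operatorname{dom}R$, run*

$$x_{k+1}=\operatorname{prox}_{\eta R}\big(x_k-\eta[\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_0)+\nabla F(x_0)]\big)$$

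*with independent uniform indices $i_k$. With probability at least $1-\exp(-m)$, the average $\bar x$ of $x_1,\dots,x_n$ satisfies $P(\bar x)-P_*\le6\rho\,(P(x_0)-P_*)$.*

**Theorem 3.** *Let $\varepsilon\le\Delta/\max\{81,\min\{n,\kappa\}\}$. The least number of oracle calls with which a randomized algorithm, given the parameters, can guarantee error at most $\varepsilon$ with probability $1-\delta$ in every dimension is*

$$\Theta\big(n(1+N_*)\big).$$

Equation (7) thus has a simple reading. Requiring confidence $1-\delta$ within $N$ passes lowers the number of components from which randomization can profit from $n$ to $n/m(N)$.

## 6. Conclusion

We have strengthened the convergence theorem for accelerated variance reduction with automatic step sizes from a bound on the mean to a bound on the whole distribution of the cost. For ill-conditioned problems at high accuracy, one accept–reject rule is optimal at every confidence level, and the price of confidence is a cube root of $\log(1/\delta)$. The results concern oracle complexity, and we have neither optimized the constants nor tested the method numerically. It remains open whether the same tails can be obtained with $O(d)$ memory or with the optimal mini-batch speed-up.

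## Appendix A

### A1. Proof of lemmas

**Proof of Lemma 1.** Average (2) for two models $\ell$ and $\tilde\ell$, and minimize over $w$. This gives

$$D\Big(\frac{\ell+\tilde\ell}2\Big)\ge\frac{D(\ell)+D(\tilde\ell)}2+\frac{\|y(\ell)-y(\tilde\ell)\|^2}{8\eta},$$

which proves the claim about refinements.

Now let $\eta\le n/(2bL)$. This includes the case $\eta\le1/(16L)$. Put

$$E_{k,i}=F_i(y_k)-\ell^k_i(y_k)\ge0,\qquad E_k=\sum_{i=1}^nE_{k,i},\qquad Z_k=\sum_{i\in I_k}E_{k,i}.$$

The affine function $h=\ell^{k+1}-\ell^k$ is the tangent at $y_k$ of $\sum_{i\in I_k}(F_i-\ell_i^k)$. That sum is nonnegative and has a $(bL/n)$-Lipschitz gradient. Hence $h(y_k)=Z_k$ and $\|\nabla h\|^2\le2bLZ_k/n$. Adding $h$ to (2) and minimizing, we get

$$D(\ell^{k+1})\ge D(\ell^k)+Z_k-\frac\eta2\|\nabla h\|^2\ge D(\ell^k)+\frac{Z_k}2.\tag{10}$$

In particular, $D(\ell^k)$ is nondecreasing. As long as no refinement has been returned, we therefore have

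$$D(\ell^k)-D(\ell)<W/2,\qquad\|y_k-y_0\|^2\le2\eta W.\tag{11}$$

For $k\ge K$, every $\ell_i^k$ is a tangent at an earlier point $y_l$, and $\|y_k-y_l\|^2\le8\eta W$ by (11). Smoothness then gives

$$0\le E_{k,i}\le B:=4\eta LW/n.\tag{12}$$

Also by (11),

$$P(y_k)+\frac{\|y_k-v\|^2}{2\eta}=D(\ell^k)+E_k\le P(x)-\frac W2+E_k.$$

By convexity, together with (10) and (11), a rejection implies

$$\sum_{k=K}^{17K-1}E_k>4KW\qquad\text{and}\qquad\sum_{k=K}^{17K-1}Z_k<W.\tag{13}$$

If $\eta\le1/(16L)$, then $E_k\le nB\le W/4$, so (13) is impossible.

In general, condition on the past at a step $k\ge K$. By Maclaurin's inequality, the mean product of a random $b$-subset of nonnegative numbers is at most the $b$-th power of their mean. Using (12) and $\exp(-u)\le1-u/2$ on $[0,1]$, we obtain

$$\mathbb E\exp(-Z_k/B)\le\Big(\frac1n\sum_i\exp(-E_{k,i}/B)\Big)^b\le\exp\Big(-\frac{bE_k}{2nB}\Big).$$

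Thus $\exp\big(B^{-1}\sum_{k\ge K}(\frac b{2n}E_k-Z_k)\big)$, with the sum over the steps performed so far, is a nonnegative supermartingale starting at $1$. Since $Kb\ge n$, its final value exceeds $\exp(W/B)$ on the event (13). That event therefore has probability at most $\exp(-W/B)=\exp(-n/(4\eta L))$. □

**Proof of Lemma 2.** The initial $\psi$ is the right side of (4) for the constant minorant $P(w_0)-\Delta$. A momentum step averages $\psi$ with another instance of (4). Hence $\psi\le P$ at all times.

At the initial state, $v=w_0$ and $\eta L=\kappa/4$. Put $y=y(\ell)$ and $t=1/(1+\eta L)$. Smoothness of $F$ and convexity of $R$ give

$$P(w_0+t(y-w_0))\le P(w_0)-tW-\frac t2\Big(\frac1\eta-Lt\Big)\|y-w_0\|^2\le P(w_0)-tW.$$

This proves the initial bound on $W$.

For a general stage, write $\vartheta=\theta(1-\theta)$ and $p=\langle s,v-x\rangle=\vartheta\langle s,z-x\rangle$. We have

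$$D(\ell)=a(v)-r=\min_w\Big\{a(w)+\frac{\|w-v\|^2}{2\eta}\Big\},\qquad W=e+r-p,\qquad e,r\ge0.\tag{14}$$

If the stage leaves $\ell$ unchanged, then $a\le\ell+R$ still bounds the new subproblem from below. Therefore

$$W'\le P(x')-a(x')-\vartheta'\langle s,z'-x'\rangle+(\theta'/\theta)^2r.\tag{15}$$

For an advance, both $\theta'/\theta$ and $\vartheta'/\vartheta$ lie in $[1,2]$. Let $g=G-G'$.

*Momentum step.* Completing the square gives $z'=(1-\theta)z+\theta x-2\theta s/\mu$ and

$$\psi_*'=(1-\theta)\psi_*+\theta(P(x)-2e)+\frac{\mu\vartheta}4\|z-x\|^2+p-\frac r2.$$

By (14), $\theta\le1/4$ and the test in Algorithm 2,

$$g\ge\theta G-W+\frac{e+r}2\ge\frac{\theta G}2+\frac{e+r}4\ge W.$$

Next, $-\vartheta\langle s,z'-x\rangle=(1-\theta)(r-p)=(1-\theta)(W-e)\le g$. So (15) gives $W'\le e+2g+4r\le18g$.

In the remaining cases the test has failed, so $W>\theta G/2$ and $e+r<4W$.

*Descent.* Here $g\ge W/4\ge\theta G/8$. By (14), $a(\bar y)+\|\bar y-v\|^2/(2\eta)\ge P(x)-W$. Subtracting this from the descent test gives $P(\bar y)-a(\bar y)\le3W/4$. Since $-p\le W$ and $a(\bar y)\le P(\bar y)\le P(x)$,

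$$-\vartheta'\langle s,z-\bar y\rangle=-\frac{\vartheta'}\vartheta p+\vartheta'\big(a(\bar y)-a(x)\big)\le2W+e.$$

So (15) gives $W'\le\frac{11}4W+e+4r\le19W\le76g$.

*Refinement.* The claim follows from Lemma 1.

*Rejection.* Now $\vartheta'/\vartheta\in[0,1]$, so (14) and (15) give

$$W'\le e+r-\frac{\vartheta'}\vartheta p\le\max\{e+r,W\}\le4W.\qquad\square$$

**Proof of Lemma 3.** Let $N_a$, $N_r$ and $N_f$ count the advances, rejections and refinements among the first $N$ stages, and write $Y=Y_N$. For an advance, put $\lambda=\log(G/G')$. Lemma 2 gives

$$\lambda\ge\theta/8,\qquad\sum_{\text{advances}}\lambda\le\log(2\Delta/\varepsilon)\le2\Lambda.$$

Hence at most $16\Lambda/\bar\theta$ advances have $\theta\ge\bar\theta$.

The parameter $\theta$ starts at the top of $\mathcal G$ and moves between neighboring values. For each grid value $\theta<1/4$, the number of rejections at $2\theta$ therefore equals the number of advances at $\theta$, or exceeds it by one. Consequently,

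$$\sum_{\text{advances with }\theta<\bar\theta}\Big(\frac{\bar\theta}{2\theta}\Big)^2\le Y.\tag{16}$$

Each term in (16) is at least $\max\{1,\log(\bar\theta/\theta)\}$. There are at most $Y$ rejections with $\theta\le\bar\theta$, and at most $1/\bar\theta$ grid values above $\bar\theta$. It follows that

$$N_a\le16\Lambda/\bar\theta+Y,\qquad N_r\le Y+N_a+1/\bar\theta.\tag{17}$$

To count refinements, let $\omega=\log\max\{1,4W/(\theta G)\}$. Initially $\omega\le\log(10\kappa)$. Whenever an epoch is run, $4W/(\theta G)>2$. By Lemma 2, a refinement decreases $\omega$ by at least $\log(4/3)$, and a rejection increases it by at most $\log8$.

For an advance, $(G-G')/G'\le\lambda\exp(\lambda)$ and $\theta'\ge\theta$. Lemma 2(a) then gives

$$\omega'\le\log304+\lambda+\log_+(\lambda/\theta)\le6+2\lambda/\bar\theta+\log_+(\bar\theta/\theta),$$

where $\log_+=\max\{0,\log\}$. Since $\omega\ge0$, summing over the stages and using (16) yields

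$$N_f\log(4/3)\le\log(10\kappa)+N_r\log8+6N_a+4\Lambda/\bar\theta+Y.$$

Together with (17) and $N=N_a+N_r+N_f$, this proves the lemma. □

**Proof of Lemma 4.** Let $g_k=P(x_k)-P_*$, $d_k=\|x_k-w_*\|^2$ and $B=2g_0/\mu\ge d_0$. The case $g_0=0$ is trivial, so assume $g_0>0$. Let $\xi_k$ be the gradient estimate minus $\nabla F(x_k)$. Conditionally on the past, it has mean zero and satisfies the variance bound of Xiao and Zhang [2],

$$\mathbb E\|\xi_k\|^2\le4L(g_k+g_0).$$

Our parameters satisfy $\rho=408m\eta L$, so $\eta L\le1/2$. Smoothness and convexity of $F$, with the optimality condition of the proximal step, give

$$2\eta g_{k+1}\le d_k-d_{k+1}-\tfrac12\|x_{k+1}-x_k\|^2-2\eta\langle\xi_k,x_{k+1}-w_*\rangle\le d_k-d_{k+1}+X_k,\tag{18}$$

where $X_k=-2\eta\langle\xi_k,x_k-w_*\rangle+2\eta^2\|\xi_k\|^2$.

If $d_k\le4B$, then $\|\xi_k\|\le2L\|x_k-x_0\|\le6L\sqrt B$, and hence

$$|X_k|\le10\eta\sqrt B\,\|\xi_k\|\le60\eta LB\le B/m.$$

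Using $\exp(u)\le1+u+u^2$ for $|u|\le1$, we obtain

$$\log\mathbb E\exp(mX_k/B)\le\frac mB(2+100m)\eta^2\,\mathbb E\|\xi_k\|^2\le\frac mB\rho\eta(g_k+g_0).$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\exp(-m)$,

$$\sum_{l<k}X_l\le B+\rho\eta\sum_{l<k}(g_l+g_0)$$

holds for every $k\le n$ such that $d_0,\dots,d_{k-1}\le4B$.

On this event, sum (18) and use $\rho\le1$ and $\rho\eta(n+1)g_0\le B$. For every such $k$, this gives $d_k+\eta\sum_{l=1}^kg_l\le3B$. By induction the inequality holds for all $k\le n$. Convexity now gives $P(\bar x)-P_*\le3B/(\eta n)=6\rho g_0$. □

### A2. Proof of Theorem 1

Initialization costs $n$ calls, and each stage costs at most $34n$. It is therefore enough to count stages.

Let $\bar\theta$ be the largest grid value not exceeding $1/(8\sqrt\kappa)$. For $\theta\le\bar\theta$ we have $\eta\le1/(16L)$, so $Y_N=0$ by Lemma 1. Lemma 3 then bounds the number of stages by $1+C_0(16\sqrt\kappa\Lambda+\log\kappa)$. This proves (5).

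For (6), let $\bar\theta$ instead be the largest grid value not exceeding

$$\min\Big\{\sqrt{\frac n{32C_0b\kappa}},\ \Big(\frac{n\Lambda}{\kappa\Gamma}\Big)^{1/3}\Big\},$$

and put $M=n/(16\kappa\bar\theta^2)\ge2C_0$.

For $\theta\le\bar\theta$ we have $\eta\le n/(2bL)$. By Lemma 1, the conditional probability of a rejection at such a $\theta$ is at most $\exp(-M(\bar\theta/\theta)^2)$. Each stage therefore multiplies $\exp(MY_N)$ by a factor of conditional mean at most $2$. Hence $\mathbb E\exp(MY_N)\le2^N$, and for any fixed $N$,

$$\mathbb P(MY_N>N+\Gamma)\le\delta.$$

Let $N$ be the least integer greater than $2C_0(\Lambda/\bar\theta+\log\kappa+\Gamma/M)$. If $MY_N\le N+\Gamma$ and $G>\varepsilon$ after $N$ stages, Lemma 3 gives

$$N\le C_0\big(\Lambda/\bar\theta+\log\kappa+\Gamma/M\big)+C_0N/M<N,$$

a contradiction. So $N$ stages suffice with probability at least $1-\delta$. Finally, the choice of $\bar\theta$ gives

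$$\frac\Lambda{\bar\theta}+\frac\Gamma M=O\Big(\Lambda+\Lambda\sqrt{b\kappa/n}+(\kappa\Lambda^2\Gamma/n)^{1/3}\Big).$$

Multiplying by $n$ proves (6). □

### A3. Proof of Theorem 2

We use Nesterov's chain quadratic [22], hidden by a random rotation and flat regions as in [7]. Distributing the links of a chain among the components also appears in [7,23]. Here each link is given to a random set of components whose size depends on $\delta$.

**Step 1: the chain.** Let $j=\lfloor N_*/48\rfloor$ and $J=\max\{1,2j\}$. Since $49(j+1)\ge1+N_*$, the algorithm makes at most $T:=\lfloor n(j+1)/16\rfloor$ calls.

If $j=0$, put $k=1$ and $q=0$. Otherwise put

$$k=\max\{1,\lfloor m_*/2\rfloor\}\ge m_*/4,\qquad q=\exp(-\Lambda/(4j)).$$

In both cases set

$$\alpha=\frac{\mu q}{(1-q)^2},\qquad\zeta=\sqrt{\frac{(1-q)\Delta}\mu},\qquad\beta=\frac{\mu\zeta}{1-q}.$$

For $j\ge1$, (7) gives $q^{-1/2}\ge(1+\sigma)^6\ge1+6\sigma$. Thus $\mu/\alpha=(q^{-1/2}-q^{1/2})^2\ge36\sigma^2$, and so

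$$9n\alpha/k\le L.\tag{19}$$

This is trivially true for $j=0$.

Let $u_1,\dots,u_J$ be a uniformly random orthonormal system in $\mathbb R^d$. For $j\ge1$, put $c_l=u_{l+1}-u_l$ for $1\le l<2j$, and $c_{2j}=\sqrt{1-q}\,u_{2j}$. Define

$$H(w)=-\beta\langle u_1,w\rangle+\frac\alpha2\sum_{l=1}^{2j}\langle c_l,w\rangle^2+\frac\mu2\|w\|^2.$$

Substitution in $\nabla H=0$ shows that its minimizer is $\hat w=\zeta\sum_{l=1}^Jq^{l-1}u_l$, with $0^0=1$. Moreover, $H(0)-H(\hat w)=\beta\zeta/2=\Delta/2$.

Let $\Pi$ be the projection onto the span of $u_{j+1},\dots,u_J$. For $j\ge1$,

$$\frac\mu2\|\Pi\hat w\|^2=\frac{\Delta q^{2j}(1-q^{2j})}{2(1+q)}\ge\frac\varepsilon4\big(\sqrt{\Delta/\varepsilon}-1\big)\ge2\varepsilon.\tag{20}$$

For $j=0$, the left side equals $\Delta/2\ge2\varepsilon$.

**Step 2: the components.** Let $S_0,\dots,S_{2j}$ be independent uniform $k$-subsets of $\{1,\dots,n\}$, independent of the $u_l$. For a small $\tau\in(0,1]$, put $\phi_l(w)=(|\langle c_l,w\rangle|-\tau\|w\|)_+$. Take $w_0=0$, $R=\frac\mu2\|\cdot\|^2$ and

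$$f_i(w)=\frac nk\Big[-\beta\,\mathbf 1_{i\in S_0}\langle u_1,w\rangle+\alpha\sum_{l=1}^{2j}\Big(\tfrac12\mathbf 1_{i\in S_l}\,\phi_l(w)^2+\tau\|w\|^2\Big)\Big].$$

The function $\frac12\phi_l^2$ has a Lipschitz gradient, which vanishes where $\phi_l=0$. Where $\phi_l>0$, its Hessian is

$$\nabla\phi_l\nabla\phi_l^T-\frac{\tau\phi_l}{\|w\|}\Big(I-\frac{ww^T}{\|w\|^2}\Big),\qquad\nabla\phi_l=\pm c_l-\frac{\tau w}{\|w\|}.$$

Since $\phi_l\le2\|w\|$, the Hessian of the $l$-th summand lies between $0$ and $2c_lc_l^T+4\tau I$ almost everywhere. Also $\sum_lc_lc_l^T\preceq4I$. If $8j\tau\le1$, it follows from (19) that $f_i$ is convex with an $L$-Lipschitz gradient. So Assumptions 1–3 hold.

We have $|P(w)-H(w)|\le\gamma\tau\|w\|^2$, where $\gamma=2j\alpha(2+n/k)$. Writing $\varrho=\|w-\hat w\|$, we obtain

$$P(w)\ge H(\hat w)+\Big(\frac\mu2-2\gamma\tau\Big)\varrho^2-2\gamma\tau\|\hat w\|^2,\qquad P_*\le H(\hat w)+\gamma\tau\|\hat w\|^2.$$

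If $\|\Pi w\|\le\tau\sqrt J\|w\|$, then also

$$(1+\tau\sqrt J)\varrho\ge\|\Pi\hat w\|-\tau\sqrt J\|\hat w\|.$$

The numbers $\gamma$, $J$, $\|\hat w\|$ and $\|\Pi\hat w\|$ do not depend on $\tau$, $d$ or the random choices. By (20), we can therefore fix $\tau$, independently of $d$, so small that $P(0)-P_*\le\Delta$ and

$$\|\Pi w\|\le\tau\sqrt J\|w\|\quad\Longrightarrow\quad P(w)-P_*>\varepsilon.\tag{21}$$

**Step 3: a reference oracle.** Run the algorithm against the following oracle, which keeps a counter $\nu$, initially $0$. On a query $(i,w)$, it first increases $\nu$ by one if $i\in S_\nu$. It then answers according to $f_i$, with $\mathbf 1_{i\in S_l}$ replaced by zero for all $l\ge\nu$. The experiment ends when $\nu$ reaches $j+1$. The answers given so far involve only the vectors $u_1,\dots,u_\nu$.

Call a query point or an output $w$ *blind* if $|\langle u_l,w\rangle|\le\tau\|w\|/2$ for all $l>\nu$, where $\nu$ is the counter when $w$ is chosen. A blind query receives the true answer. Indeed, any suppressed term with $i\in S_l$ has $l$ greater than the counter before the query, and then $\phi_l(w)=0$.

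Fix a query number and a value $\nu\le j$. The event that the counter equals $\nu$ before this query is determined by the algorithm's random seed, the sets, and $u_1,\dots,u_\nu$. So is the query point $w$ on that event. Given these data, each later $u_l$ is uniform on the unit sphere of a subspace of dimension $d-\nu$. Hence $\mathbb E\langle u_l,w\rangle^2\le\|w\|^2/(d-J)$. The same holds for the output. By Markov's inequality, the probability that some query or the output is not blind is at most

$$\frac{4(T+1)J}{\tau^2(d-J)}.\tag{22}$$

**Step 4: the counter is slow.** For $0\le l\le j$, let phase $l$ consist of the queries made while $\nu=l$. To define all phases, append queries at $w=0$ that cycle through the indices after the algorithm stops.

Condition on the seed, the vectors, and $S_0,\dots,S_{l-1}$. Until $S_l$ is hit, the indices queried in phase $l$ follow a fixed sequence that does not depend on $S_l$. Call the phase *long* if its first $\lfloor n/8\rfloor$ indices miss $S_l$. A long phase contains more than $n/8$ queries.

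If $k=1$, each phase is long with probability at least $7/8$. By Markov's inequality, at least half of the $j+1$ phases are long with probability at least $3/4>\delta$.

If $k\ge2$, then $j\ge1$, $k\le n/2$ and $m_*\le\Gamma/N_*$. Thus $k(j+1)\le m_*j\le\Gamma$. Each phase is long with conditional probability at least

$$\prod_{i=0}^{k-1}\Big(1-\frac{n/8}{n-i}\Big)\ge(3/4)^k.$$

So all phases are long with probability at least $(3/4)^\Gamma>\delta$.

In either case, the counter is at most $j$ after $T$ queries with probability at least some $\pi>\delta$ that does not depend on $d$. Choose $d$ so that (22) is less than $\pi-\delta$. Then, with probability greater than $\delta$, the reference run coincides with the true run and has a blind output with $\nu\le j$. By (21), this output has error greater than $\varepsilon$. Averaging over the vectors and sets gives a fixed instance with the same property. □

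### A4. Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound we distinguish two cases.

Suppose that $\sigma<1000$. Then (7) gives $\Lambda\le7N_*$. By (9) and the assumption on $\varepsilon$, we have $\log\kappa\le\Lambda+\sqrt{\kappa/n}\le8N_*$. Theorem 1 with $b=1$ and (8) show that Algorithm 2, stopped after $O(nN_*)$ calls, has the required guarantee.

Suppose that $\sigma\ge1000$. Then $m_*<n$, so $m_*\ge\max\{1,\Gamma/N_*\}$. Run $N=2\lceil4N_*\rceil$ epochs of the method of Lemma 4 with $m=2m_*$. After each epoch, keep the better of its starting point and its output. This costs $O(n(1+N_*))$ calls.

An epoch never increases the error. Except with conditional probability at most $\exp(-2m_*)$, it multiplies the error by at most

$$6\rho\le172/\sigma\le(1+\sigma)^{-1/4}.$$

The probability that at least $N/2$ epochs fail to do so is at most

$$2^N\exp(-m_*N)\le\exp(-0.3\,m_*N)\le\delta.$$

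Otherwise the final error is at most $(1+\sigma)^{-N_*}\Delta=\varepsilon$. □

## References

[1] Z. Yang, C. Wang, Z. Zhang, J. Li, Accelerated stochastic gradient descent with step size selection rules, Signal Process. 159 (2019) 171–186.

[2] L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24 (4) (2014) 2057–2075.

[3] A. Nitanda, Stochastic proximal gradient descent with acceleration techniques, in: Advances in Neural Information Processing Systems, 2014.

[4] S. Shalev-Shwartz, T. Zhang, Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization, in: International Conference on Machine Learning, 2014.

[5] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, in: Advances in Neural Information Processing Systems, 2015.

[6] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (2018).

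[7] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems, 2016.

[8] R. Hannah, Y. Liu, D. O'Connor, W. Yin, Breaking the span assumption yields fast finite-sum minimization, 2018, arXiv:1805.07786.

[9] C. Tan, S. Ma, Y.H. Dai, Y. Qian, Barzilai-Borwein step size for stochastic gradient descent, in: Advances in Neural Information Processing Systems, 2016.

[10] C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng, T. Zeng, Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai–Borwein step size, 2026, arXiv:2608.12009.

[11] Z. Liu, T.D. Nguyen, A. Ene, H.L. Nguyen, Adaptive accelerated (extra-)gradient methods with variance reduction, 2022, arXiv:2201.12302.

[12] A. Rodomanov, X. Jiang, S. Stich, Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction, 2024, arXiv:2406.06398.

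[13] Y. Nesterov, Gradient methods for minimizing composite functions, Math. Program. 140 (1) (2013) 125–161.

[14] S. Gratton, C.W. Royer, L.N. Vicente, Z. Zhang, Direct search based on probabilistic descent, SIAM J. Optim. 25 (3) (2015).

[15] C. Cartis, K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, Math. Program. 169 (2018).

[16] R.J. Kunsch, D. Rudolf, Optimal confidence for Monte Carlo integration of smooth functions, Adv. Comput. Math. 45 (2019).

[17] J. Mairal, Incremental majorization-minimization optimization with application to large-scale machine learning, SIAM J. Optim. 25 (2) (2015).

[18] A. Defazio, T. Caetano, J. Domke, Finito: a faster, permutable incremental gradient method for big data problems, in: International Conference on Machine Learning, 2014.

[19] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2) (2013).

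[20] D. Drusvyatskiy, M. Fazel, S. Roy, An optimal first order method based on optimal quadratic averaging, SIAM J. Optim. 28 (1) (2018).

[21] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, RECAPP: crafting a more efficient catalyst for convex optimization, in: International Conference on Machine Learning, 2022.

[22] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Springer, 2004.

[23] Y. Han, G. Xie, Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, J. Mach. Learn. Res. 25 (2) (2024) 1–86.
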